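\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,a4wide,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lft}{\mathrm{le}}
\newcommand{\rgt}{\mathrm{ri}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\noindent}

\title{Multi-scale change point detection under arbitrary rate and variance profiles: stationarity is least favourable for exponential windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtered derivative tests compare a left and a right window, studentize locally, and take their rejection threshold from a stationary Gaussian process. If the rate of the observations or their variance changes over time, the null distribution changes too. For the usual rectangular window, no finite threshold is valid for all such changes.

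We show that the exponential window removes this problem. Uniformly over all observation times and all sign-symmetric errors, with arbitrary scales and no moments, the worst false alarm probability of the self-normalized scan is asymptotically that of stationary Gaussian noise, including the constant. All log-convex windows are robust in the Gaussian limit, and the exponential is the only log-concave window that is. We also derive a closed formula for a threshold that is valid in the Gaussian limit for every rate and variance profile. This yields a multiple filter test for variance homogeneity in renewal processes that provably keeps its asymptotic level under any fixed number of unknown rate changes of any size.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A test for changes in one parameter of a series of events has to cope with changes in the others. In a spike train, a rate change alters both the number of life times per window and the precision that each of them contributes. Local studentization corrects the marginal distributions of a scan statistic for these effects. It does not correct the distribution of the maximum, which determines the rejection threshold.

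Several remedies are known. Bootstrap methods estimate the null distribution under moment and regularity conditions \citep{zhou,dette,koehne}. One can also transform time, or use functionals that are invariant under a change of clock \citep{cavaliere,heinrichs}. \citet{pein} studentize locally, but let the variance change only together with the mean. For symmetric errors with arbitrary scales, one can reduce the data to signs \citep{fryz}, or combine Hoeffding's and Bonferroni's inequalities \citep{walther}.

For a single $t$-statistic no remedy is needed in the tail. \citet{pinelis} proved the conjecture of \citet{efron} that the largest tail probability of a self-normalized sum of sign-symmetric variables is asymptotically the Gaussian one. For Gaussian variables with unequal variances, equal variances are least favourable at the usual levels \citep{bakirov}, and this is the basis of the robust inference of \citet{ibragimov}. We ask whether a change point scan can have the same property. We know of no earlier result of this kind.

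\paragraph{The multiple filter test (MFT)}
The MFT of \citet{messer} maximizes a filtered derivative process $G_{h,t}$ over the time $t$ and several window sizes $h$. Under stationarity $G$ converges to
\[
L_{h,t}=(W_{t+h}-2W_t+W_{t-h})/\sqrt{2h},
\]
where $W$ is a standard Brownian motion. \citet{albert} adapted the test to the variance of the life times. They showed that one rate change turns the limit into a process $\widetilde L$ that depends on unknown parameters. As the quantiles were close in their simulations, they recommended keeping the threshold of $L$. The same issue arises when the rate is tested in the presence of variance changes \citep{shark}.

This recommendation cannot be right in general. Already for Gamma life times and one rate change, the asymptotic level can be arbitrarily close to one (section \ref{sec_renewal}). We show that the shape of the window decides whether it is right.

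\paragraph{The MFT with exponential windows -- outline}
Section \ref{sec_def} defines the test for a general window. Section \ref{sec_main} contains the main result, Theorem \ref{thm_main}: for the exponential window, stationary Gaussian noise is asymptotically least favourable among all designs and all sign-symmetric errors. Section \ref{sec_formula} gives an explicit threshold for all Gaussian limits (Theorem \ref{thm_formula}). Section \ref{sec_windows} identifies the exponential window as the boundary between robust and non-robust shapes (Theorem \ref{thm_windows}). Section \ref{sec_renewal} returns to renewal processes (Theorem \ref{thm_renewal}).

The main proof has two parts. First, we extend the asymptotic bound of \citet{pinelis} from one Rademacher sum to a path of such sums (Lemma \ref{lem_path}). The bound resembles the tube inequality of \citet{hotelling}, with the quadratic variation of the path in place of its length. Second, for the exponential window this quadratic variation is dominated by a telescoping sum, whose value is the one obtained under stationarity.

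\section{The MFT with weighted windows}

Throughout, $\varphi$ is the standard normal density, $I$ is a compact interval and $H\subset(0,|I|]$ is a finite set of window sizes. We put
\[
\ell:=\sum_{h\in H}|I|/h .
\]

\begin{definition}[Window]
A window is a non-increasing integrable function $k:[0,\infty)\to[0,1]$ with $k(0)=1$. It is either continuous, or it is continuous on some interval $[0,x_0]$, $x_0>0$, and jumps to zero after $x_0$.
\end{definition}

The classical MFT uses the rectangular window $\mathbf 1_{[0,1]}$. The exponential window $k(x)=e^{-x}$ is known in edge detection from \citet{shen}.

\subsection{Filtered derivative approach with a general window}\label{sec_def}

Suppose that marks $Y_1,\dots,Y_N$ are observed at times $s_1<\dots<s_N$. With $k_i:=k(|s_i-t|/h)$, let
\[
\hat\Lambda_\lft:=\sum_{s_i\le t}k_i,\qquad
\hat\vartheta_\lft:=\frac1{\hat\Lambda_\lft}\sum_{s_i\le t}k_iY_i,\qquad
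\hat V_\lft:=\sum_{s_i\le t}k_i^2(Y_i-\hat\vartheta_\lft)^2 .
\]
The quantities with index $\rgt$ are the same sums over $s_i>t$. The filtered derivative process is the weighted two-sample statistic
\begin{equation}\label{def_G}
G_{h,t}:=\frac{\hat\vartheta_\rgt-\hat\vartheta_\lft}{\bigl(\hat V_\rgt/\hat\Lambda_\rgt^2+\hat V_\lft/\hat\Lambda_\lft^2\bigr)^{1/2}}.
\end{equation}

By the law of the iterated logarithm, a studentized scan has to stay away from the ends of the record \citep[compare][]{andrews}. Under arbitrary heteroscedasticity, this distance cannot be measured in time alone. For the exponential window we use the two \emph{clocks}
\begin{equation}\label{def_clock}
\hat\tau_1(t):=t+\frac h2\log\frac{\hat\Lambda_\lft}{\hat\Lambda_\rgt},\qquad
\hat\tau_2(t):=t+\frac h4\log\frac{\hat V_\lft}{\hat V_\rgt}.
\end{equation}
Let $\hat J_h$ be the set of $t$ at which the four sums in (\ref{def_clock}) are positive and both clocks lie in $I$. With $\sup\emptyset:=0$, the test statistic is
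\begin{equation}\label{def_M}
M:=\max_{h\in H}\,\sup_{t\in\hat J_h}|G_{h,t}| .
\end{equation}

The Gaussian limits of $G$ are indexed by the rate $\lambda$ of the observations and the variance $v$ that they accumulate per unit of time.

\begin{definition}[Profile]
A profile on $\Omega=\R$ or $\Omega=(0,T)$ is a pair $(\lambda,v)$ of measurable functions that vanish outside $\Omega$ and lie between two positive constants on $\Omega$. The stationary profile is $\lambda=v=1$ on $\R$.
\end{definition}

Write $k_s:=k(|s-t|/h)$ and
\[
\Lambda_\lft:=\int_{-\infty}^tk_s\lambda(s)\,ds,\qquad
V_\lft:=\int_{-\infty}^tk_s^2v(s)\,ds,\qquad
U_\lft:=\int_{-\infty}^tk_s\sqrt{v(s)}\,dW_s,
\]
and integrate over $(t,\infty)$ for the index $\rgt$. For $t\in\Omega$ let
\begin{equation}\label{def_L}
L^{\lambda,v}_{h,t}:=\frac{U_\rgt/\Lambda_\rgt-U_\lft/\Lambda_\lft}{\bigl(V_\rgt/\Lambda_\rgt^2+V_\lft/\Lambda_\lft^2\bigr)^{1/2}} .
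\end{equation}
For the rectangular window, $L^{1,1}$ is the process $L$ of the introduction, and a profile with one step gives $\widetilde L$.

For the exponential window, we define $\tau_1,\tau_2,J_h$ and $M^{\lambda,v}$ from $\Lambda$, $V$ and $L^{\lambda,v}$ as in (\ref{def_clock}) and (\ref{def_M}). Both clocks are increasing, so $J_h$ is an interval, and no interior point is left out of the scan. In the stationary case $J_h=I$. If $\lambda$ and $v$ vary by at most a factor $R$ on $\R$, each clock differs from $t$ by at most $(h/2)\log R$.

\subsection{The least favourable distribution}\label{sec_main}

\begin{definition}[Symmetric model]
The class $\mathscr S$ consists of all models with any $N$, any times $s_1<\dots<s_N$ and marks $Y_i=\vartheta+\varepsilon_i$, where the law of $(\varepsilon_1,\dots,\varepsilon_N)$ is invariant under a sign change of any coordinate.
\end{definition}

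This is the orthant symmetry of \citet{efron}. It covers independent symmetric errors whose laws are all different and have no moments. It also covers GARCH errors with symmetric innovations. As usual, we first treat the self-normalized statistics $G^\circ$ and $M^\circ$. They are obtained by replacing $\hat V$ in (\ref{def_G}) and (\ref{def_clock}) by $V^\circ:=\sum k_i^2\varepsilon_i^2$, on each side of $t$.

\begin{theorem}\label{thm_main}
Let $k$ be the exponential window. There are a universal constant $u_0$ and a universal function $\eta$, with $\eta(u)\to0$ as $u\to\infty$, such that for all $I$, $H$ and $u\ge u_0$,
\begin{equation}\label{eq_main}
\PP(M^{1,1}>u)\;\le\;\sup_{\mathscr S}\PP(M^\circ>u)\;\le\;(1+\eta(u))\,4\ell\,u\varphi(u).
\end{equation}
For fixed $I$ and $H$, the ratio of the outer terms tends to one. Hence
\[
\lim_{u\to\infty}\frac{\sup_{\mathscr S}\PP(M^\circ>u)}{\PP(M^{1,1}>u)}=1 .
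\]
\end{theorem}

The proof is in Appendix \ref{app_main}. The bound holds for every sample size, and the supremum is taken before $u\to\infty$. It is therefore not a consequence of a Gaussian approximation, which fails for many members of $\mathscr S$.

For unknown $\vartheta$, we need only a polylogarithmic number of observations per window.

\begin{corollary}\label{cor_student}
Let $k$ be the exponential window, and let $M'$ be the statistic (\ref{def_M}) with the further restriction $\min(\hat\Lambda_\lft,\hat\Lambda_\rgt)\ge n_0$. Consider any sequence of models in $\mathscr S$, intervals $I$ and sets $H$ with
\[
N\ge2,\qquad |H|\le N,\qquad\ell\to\infty,\qquad\frac{n_0}{(\log\ell)^2\log N}\to\infty .
\]
If $Q>1$ solves $4\ell\,Q\varphi(Q)=\alpha$, then $\limsup\PP(M'>Q)\le\alpha$.
\end{corollary}

\subsection{A closed formula for the rejection threshold}\label{sec_formula}

For the Gaussian limits, all constants can be made explicit.

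\begin{theorem}\label{thm_formula}
Let $k$ be the exponential window. For every profile and all $0<\delta<u$,
\begin{equation}\label{eq_delta}
\PP(M^{\lambda,v}\ge u)\le\frac{(4+3\delta)\ell+2|H|\log\frac u{u-\delta}}{\int_{u-\delta}^u dx/\varphi(x)} .
\end{equation}
In particular, for $u\ge3$,
\begin{equation}\label{eq_seven}
\PP(M^{\lambda,v}\ge u)\le(7\ell+|H|)\,u\varphi(u).
\end{equation}
\end{theorem}

With $\delta=u^{-1/2}$, the bound (\ref{eq_delta}) is asymptotic to the sharp value $4\ell u\varphi(u)$. The simpler form (\ref{eq_seven}) costs little. For one window, $\ell=100$ and $\alpha=5\%$, it gives the threshold $4.50$, whereas $4\ell u\varphi(u)$ gives $4.37$.

For long records, the stationary quantile itself can be used at a fixed level.

\begin{corollary}\label{cor_level}
Let $k$ be the exponential window, $H=\{h\}$ and $\alpha\in(0,1)$. Let $Q$ be the $(1-\alpha)$-quantile of $M^{1,1}$. As $\ell\to\infty$,
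\[
\sup_{(\lambda,v)}\PP(M^{\lambda,v}>Q)\to\alpha
\qquad\text{and}\qquad
\limsup\,\sup_{\mathscr S}\PP(M^\circ>Q)\le-\log(1-\alpha).
\]
\end{corollary}

For $\alpha=5\%$ the last bound is $5.13\%$. Both results are proved in Appendix \ref{app_formula}.

\subsection{Which windows are robust?}\label{sec_windows}

We now compare windows on a fixed scan interval, so that the clocks play no role. For a window $k$ and a continuous profile on $\R$, define the inflation factor
\[
\kappa(\lambda,v):=\limsup_{T\to\infty}\,\lim_{u\to\infty}
\frac{\PP\bigl(\max_{0\le t\le T}|L^{\lambda,v}_{1,t}|>u\bigr)}{\PP\bigl(\max_{0\le t\le T}|L^{1,1}_{1,t}|>u\bigr)} .
\]
The inner limit exists by Lemma \ref{lem_tail}. We call $k$ \emph{robust} if $\kappa(\lambda,v)\le1$ for all such profiles.

\begin{theorem}\label{thm_windows}
\begin{enumerate}
\item[(a)] Every log-convex window is robust.
\item[(b)] A log-concave window is robust if and only if $k(x)=e^{-cx}$ for some $c>0$.
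\item[(c)] A window satisfies $\kappa(1,v)\le1$ for all $v$ if and only if $x\mapsto k(|x|)^2$ is positive definite. If $k$ has a jump, then $\sup_v\kappa(1,v)=\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app_windows}. Part (b) excludes the rectangular, triangular, Epanechnikov and Gaussian windows. Part (c) settles the case of equidistant observations completely.

\section{Application to renewal processes with change points}\label{sec_renewal}

We use the model of \citet{albert}. Fix $0=c_0<c_1<\dots<c_{r+1}=T$ and independent renewal processes $\Phi_1,\dots,\Phi_{r+1}$ started at zero. The life times $\xi$ of $\Phi_j$ are positive and have a finite fourth moment. Their mean is $\mu_j$ and their variance is $\sigma_j^2$. The variance $\nu_j^2$ of $(\xi-\mu_j)^2$ is assumed positive. We observe
\[
\Phi^{(n)}:=\bigcup_{j=1}^{r+1}\Phi_j|_{(nc_{j-1},nc_j]},
\]
with events $S_1<\dots<S_N$ and life times $\xi_i=S_i-S_{i-1}$, where $S_0=0$. For the variance test, the relevant profile is $\lambda=1/\mu_j$ and $v=\nu_j^2/\mu_j$ on the $j$-th section.

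\paragraph{The rectangular window has no valid threshold}
Take one change point $c\in[2h,T)$ and Gamma life times with a common variance $\sigma^2$. Then $\nu_2^2=\sigma^4(2+6\sigma^2/\mu_2^2)$. Let $\mu_2\to0$ and put $t=c-h+x$ with $0<x<h$. In the numerator of (\ref{def_L}), the contribution of $(c,c+x]$ has variance asymptotic to $\mu_2\nu_2^2/x$, which tends to infinity. The other contributions remain bounded. Hence $\widetilde L_{h,t}\to(W_{c+x}-W_c)/\sqrt x$. By the law of the iterated logarithm, $\PP(\max_t|\widetilde L_{h,t}|>Q)\to1$ for every $Q$.

\paragraph{A test with a valid threshold}
Put $s_i:=S_i/n$ and $m:=\lceil n^{1/3}\rceil$. Use the marks
\begin{equation}\label{def_marks}
Y_i:=\frac m{m+1}\Bigl(\xi_i-\frac1m\sum_{l=1}^m\xi_{i-l}\Bigr)^2\quad(i>m),\qquad Y_i:=0\quad(i\le m).
\end{equation}

\begin{theorem}\label{thm_renewal}
Let $M$ be computed from (\ref{def_marks}) with the exponential window and $I=[0,T]$.
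\begin{enumerate}
\item[(a)] If $\sigma_1^2=\dots=\sigma_{r+1}^2$, then $\limsup_n\PP(M\ge u)$ is at most the right-hand side of (\ref{eq_delta}). In particular, every $Q\ge3$ with $(7\ell+|H|)\,Q\varphi(Q)\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\PP(M\ge Q)\le\alpha ,
\]
for all $r$, all change points and all life time distributions.
\item[(b)] If the variances are not all equal, there is an $h_0>0$, depending on the model, such that $M\to\infty$ in probability whenever $\min H\le h_0$.
\end{enumerate}
With the marks $Y_i=\xi_i$, the same statements hold for the hypothesis $\mu_1=\dots=\mu_{r+1}$, under arbitrary variance changes.
\end{theorem}

The proof is in Appendix \ref{app_renewal}. No rate change point is estimated, so the assumption $|\hat c-c|=o_\PP(1/n)$ of \citet{albert} is not needed.

\section{Summary and Discussion}

Whether a stationary threshold survives unknown changes in rate and variance depends on the window. For the exponential window it does, with the sharp tail constant, and uniformly over a class that restricts neither the design nor the magnitudes of the errors. Every other log-concave window fails already for some bounded periodic profile.

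The price is moderate. At an isolated step in stationary noise, the exponential window of size $h$ has the same signal-to-noise ratio as the rectangular window of size $2h$. By Lemma \ref{lem_tail}, their tail constants are $4/h$ and $3/(2h)$. For large $Q$, the threshold therefore rises by about $\log(8/3)/Q$.

The results have three limitations. First, stationarity is shown to be least favourable for high thresholds, not at every threshold, and we have not made $\eta$ explicit. Second, skewed marks such as (\ref{def_marks}) lie outside $\mathscr S$. They are treated through their Gaussian limit, so the threshold in Theorem \ref{thm_renewal} is universal but the convergence is pointwise in the model. Third, we have studied the test only. Exponential windows have unbounded support, which an algorithm for locating several change points has to take into account.

\appendix
\section{Proofs of Theorems}

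Two lemmas are stated and proved in section \ref{app_lemmas}. Whenever a single window size is considered, we rescale time so that $h=1$. The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$-th coordinate vector.

\subsection{Proof of Theorem \ref{thm_main} and Corollary \ref{cor_student}}\label{app_main}

\step{Step 1: reduction to a path on the sphere}
For the upper bound it suffices to consider $H=\{1\}$ and $|I|\ge1$. We condition on $y_i:=|\varepsilon_i|$ and write $\varepsilon_i=y_i\zeta_i$, where $\zeta$ is uniform on $\{-1,1\}^N$. Put
\[
P_j^-:=\sum_{i\le j}e^{s_i},\quad P_j^+:=\sum_{i>j}e^{-s_i},\quad
A_j^-:=\sum_{i\le j}e^{2s_i}y_i^2,\quad A_j^+:=\sum_{i>j}e^{-2s_i}y_i^2 .
\]
On $[s_j,s_{j+1})$ the two clocks are constant, with values
\[
\tau_{1,j}=\tfrac12\log(P_j^-/P_j^+),\qquad\tau_{2,j}=\tfrac14\log(A_j^-/A_j^+).
\]
Both are non-decreasing in $j$. The scanned indices therefore form an interval $\{j_0,\dots,j_1\}$, on which $A_j^\pm>0$ and each clock increases by at most $|I|$. For these indices define the orthonormal vectors
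\[
a_j:=(A_j^-)^{-1/2}\sum_{i\le j}e^{s_i}y_i\,e_i,\qquad
b_j:=(A_j^+)^{-1/2}\sum_{i>j}e^{-s_i}y_i\,e_i .
\]
On $[s_j,s_{j+1})$ we then have $G^\circ_{1,t}=\langle f_j,\zeta\rangle$, where $f_j:=b_j\cos\theta_j-a_j\sin\theta_j$ and $\theta_j\in(0,\pi/2)$ is given by
\[
\tan\theta_j=\frac{(A_j^-)^{1/2}/P_j^-}{(A_j^+)^{1/2}/P_j^+}=\exp(2\tau_{2,j}-2\tau_{1,j}).
\]

\step{Step 2: the quadratic variation telescopes}
For $j_0<j\le j_1$, let $p_j^-:=1-A_{j-1}^-/A_j^-$ and $p_j^+:=1-A_j^+/A_{j-1}^+$. Since $1-x\le-\log x$,
\begin{equation}\label{eq_telescope}
p_j^-+p_j^+\le4(\tau_{2,j}-\tau_{2,j-1}).
\end{equation}
Moreover,
\[
a_j=\sqrt{1-p_j^-}\,a_{j-1}+\sqrt{p_j^-}\,e_j,\qquad
b_{j-1}=\sqrt{1-p_j^+}\,b_j+\sqrt{p_j^+}\,e_j .
\]
We pass from $f_{j-1}$ to $f_j$ by changing first the two vectors and then the angle. This gives $f_j-f_{j-1}=\gamma_je_j+g_j$, with
\[
\gamma_j=-\sqrt{p_j^+}\cos\theta_{j-1}-\sqrt{p_j^-}\sin\theta_{j-1},\qquad
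\|g_j\|\le p_j^-+p_j^++|\theta_j-\theta_{j-1}| .
\]
We have $|\langle f_{j-1},e_j\rangle|=(p_j^+)^{1/2}\cos\theta_{j-1}\le|\gamma_j|$. By the Cauchy--Schwarz inequality, $\gamma_j^2\le p_j^-+p_j^+$. The function $x\mapsto\arctan e^{2x}$ is $1$-Lipschitz, so $\sum|\theta_j-\theta_{j-1}|\le2|I|$. Together with (\ref{eq_telescope}), this yields
\[
\sum\gamma_j^2\le4|I|,\qquad\sum\|g_j\|\le6|I| .
\]
Lemma \ref{lem_path}, applied to $\zeta$ and to $-\zeta$, now gives
\[
\PP(M^\circ>u\mid y)\le2u\varphi(u)\bigl\{2|I|+\eta_0(u)(1+10|I|)\bigr\}\le(1+6\eta_0(u))\,4|I|\,u\varphi(u).
\]
This proves the upper bound in (\ref{eq_main}).

\step{Step 3: sharpness}
Take the times $i/n$, $|i|\le n^2$, and independent random signs as errors. As $n\to\infty$, both clocks converge to $t$, so every interior point of $I$ is eventually scanned. By the central limit theorem, the finite-dimensional distributions of $G^\circ$ converge to those of $L^{1,1}$. As $L^{1,1}$ has continuous paths, the lower bound in (\ref{eq_main}) follows. Finally, $\PP(M^{1,1}>u)\sim4\ell u\varphi(u)$ by Lemma \ref{lem_tail}. \hfill$\Box$

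\medskip\noindent\textit{Proof of Corollary \ref{cor_student}.}
We may assume $N\ge n_0\to\infty$, since otherwise nothing is scanned. Let $z:=\sqrt{6\log N}$. The one-sided ratios $\sum k_i\varepsilon_i/\sqrt{V^\circ}$ are constant between observation times. By Hoeffding's inequality, outside an event of probability $4N^2e^{-z^2/2}\to0$, we have $|\sum k_i\varepsilon_i|\le z\sqrt{V^\circ}$ for all $h$, all $t$ and both sides. Since $\sum k_i^2\le\hat\Lambda$, at every scanned point and on either side,
\[
\bigl|\sqrt{\hat V}-\sqrt{V^\circ}\bigr|\le|\hat\vartheta-\vartheta|\,\hat\Lambda^{1/2}\le\delta\sqrt{V^\circ},\qquad\delta:=z/\sqrt{n_0}.
\]
Thus $|G^\circ|\ge(1-\delta)|G|$, and the two versions of the second clock differ by at most $2\delta h\le2\delta|I|$. Apply (\ref{eq_main}) with $u=(1-\delta)Q$ and with $I$ enlarged by $2\delta|I|$ at both ends. Because $Q^2\sim2\log\ell$, we have $\delta Q^2\to0$, and the bound tends to $\alpha$. \hfill$\Box$

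\subsection{Proof of Theorem \ref{thm_formula} and Corollary \ref{cor_level}}\label{app_formula}

By the union bound, it suffices to consider $H=\{1\}$. Let $X_t:=L^{\lambda,v}_{1,t}$, and let $[t_0,t_1]\subset\Omega$ be any compact interval.

\step{Step 1: a stochastic differential equation for $X$}
Define
\[
A^-:=\int_{-\infty}^te^{2s}v\,ds,\qquad A^+:=\int_t^\infty e^{-2s}v\,ds,\qquad
p^-:=\frac{e^{2t}v(t)}{A^-},\qquad p^+:=\frac{e^{-2t}v(t)}{A^+},
\]
\[
Z^-:=(A^-)^{-1/2}\int_{-\infty}^te^s\sqrt v\,dW,\qquad
Z^+:=(A^+)^{-1/2}\int_t^\infty e^{-s}\sqrt v\,dW .
\]
As in the discrete case, $\tau_1$ is increasing, $4\tau_2'=p^-+p^+$, and
\[
X=Z^+\cos\theta-Z^-\sin\theta,\qquad\tan\theta=e^{2\tau_2-2\tau_1}.
\]
Let $X^\perp:=Z^+\sin\theta+Z^-\cos\theta$. For each $t$, the variables $X_t$ and $X_t^\perp$ are independent and standard normal.

Enlarge the filtration of $W$ by the Wiener integral $Z^+_{t_0}$. Then $Z^-$ and $Z^+$ are adapted on $[t_0,t_1]$. The usual bridge decomposition \citep[see][]{mansuy} reads $dW=\sqrt{p^+}Z^+dt+d\widetilde W$, where $\widetilde W$ is a Brownian motion in the enlarged filtration. We also have
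\[
dZ^-=-\tfrac12p^-Z^-dt+\sqrt{p^-}\,dW,\qquad
dZ^+=\tfrac12p^+Z^+dt-\sqrt{p^+}\,dW
\]
and $\theta'=(2\tau_2'-2\tau_1')\sin\theta\cos\theta$. Substitution gives
\begin{equation}\label{eq_sde}
dX=-\tfrac12qX\,dt+\rho X^\perp dt-\sqrt q\,d\widetilde W,
\end{equation}
with the deterministic coefficients
\[
\sqrt q=\sqrt{p^+}\cos\theta+\sqrt{p^-}\sin\theta,\qquad
\rho=\tau_1'\sin2\theta-\sqrt{qp^+}\sin\theta .
\]
Write $(\sqrt{p^+},\sqrt{p^-})=\sqrt{4\tau_2'}\,(\cos\psi,\sin\psi)$ with $\psi\in[0,\pi/2]$. Then $q=4\tau_2'\cos^2(\theta-\psi)$. Since
\[
\cos\psi\,\sin\theta\cos(\theta-\psi)\le\tfrac12\cos\psi\,(1+\sin\psi)\le3\sqrt3/8,
\]
we obtain
\begin{equation}\label{eq_coeff}
q\le4\tau_2',\qquad|\rho|\le\tau_1'+\tfrac{3\sqrt3}2\,\tau_2' .
\end{equation}

\step{Step 2: a test function}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, non-decreasing and zero on $[0,u-\delta]$. Put $F(x):=\int_0^{|x|}\chi(y)/\varphi(y)\,dy$. Then $F''(x)-xF'(x)=\chi'(|x|)/\varphi(x)\ge0$. Apply It\^o's formula to (\ref{eq_sde}) up to the first time at which $|X|\ge u$, and bound the drift by the sum of the positive parts of its two terms:
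\begin{align*}
F(u)\,\PP\Bigl(\max_{[t_0,t_1]}|X|\ge u\Bigr)
&\le\E F(|X_{t_0}|\wedge u)\\
&\quad+\int_{t_0}^{t_1}\E\Bigl[\Bigl(\frac q2\,\frac{\chi'(|X|)}{\varphi(X)}+\bigl(\rho X^\perp F'(X)\bigr)_+\Bigr)\mathbf 1_{\{|X|<u\}}\Bigr]dt .
\end{align*}
The expectation under the integral equals $q\chi(u)+\sqrt{2/\pi}\,|\rho|\int_0^u\chi$. Since $\PP(|X_{t_0}|>y)\le2\varphi(y)/y$, the first term is at most $2\log(u/(u-\delta))$. Letting $\chi$ increase to $\mathbf 1_{(u-\delta,\infty)}$, we find
\begin{equation}\label{eq_local}
\PP\Bigl(\max_{[t_0,t_1]}|X|\ge u\Bigr)\le
\frac{\int_{t_0}^{t_1}\bigl(q+\sqrt{2/\pi}\,\delta|\rho|\bigr)dt+2\log\frac u{u-\delta}}{\int_{u-\delta}^udx/\varphi(x)} .
\end{equation}
The set $J_1$ is empty or a compact interval, and each clock increases by at most $|I|$ on it. As $\sqrt{2/\pi}\,(1+3\sqrt3/2)<3$, the bounds (\ref{eq_coeff}) and (\ref{eq_local}) give (\ref{eq_delta}).

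For (\ref{eq_seven}), take $\delta=1$ and $u\ge3$. Then $2\log(u/(u-1))<1$ and
\[
\varphi(u)\int_{u-1}^u\frac{dx}{\varphi(x)}\ge\int_0^1e^{-uy}\Bigl(1+\frac{y^2}2\Bigr)dy
=\frac1u+\frac{1-e^{-u}(1+u+\frac32u^2)}{u^3}\ge\frac1u .\qquad\Box
\]

\medskip\noindent\textit{Proof of Corollary \ref{cor_level}.}
The stationary process has the square integrable covariance function $(1-|t|)e^{-|t|}=1-2|t|+o(|t|)$. By \citet[Appendix]{bickel}, $\PP(M^{1,1}\le u)\to e^{-\beta}$ whenever $u\to\infty$ and $4\ell u\varphi(u)\to\beta$. Hence $4\ell Q\varphi(Q)\to\beta:=-\log(1-\alpha)$. The second claim now follows from (\ref{eq_main}).

For the first claim, take $u=Q$ and $\delta=Q^{-1/2}$. Cut $J_1$ into $n$ intervals on which the integral in the numerator of (\ref{eq_local}) has the same value. On each of them, the exceedance probability is at most $\beta/n+o(1)$, uniformly in the profile. The events of no exceedance are symmetric and convex. The Gaussian correlation inequality \citep{royen} therefore gives $\PP(M^{\lambda,v}\le Q)\ge(1-\beta/n)^n-o(1)$. Let $n\to\infty$, and note that the stationary profile attains $\alpha$. \hfill$\Box$

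\subsection{Proof of Theorem \ref{thm_windows}}\label{app_windows}

Put $w:=k^2$ and $w_0:=\int_0^\infty w$. By Lemma \ref{lem_tail},
\[
\kappa(\lambda,v)=\limsup_{T\to\infty}\frac1{Tq_0}\int_0^Tq(t)\,dt,
\]
where $q$ is given by (\ref{def_q}) and $q_0$ is its stationary value. For continuous $k$ we have $q_0=2/w_0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_cs}
q\le\frac v{V_\lft}+\frac v{V_\rgt},\qquad\text{with equality if }\quad\frac{\Lambda_\lft}{\Lambda_\rgt}=\frac{V_\lft}{V_\rgt}.
\end{equation}

\step{Part (a)}
A log-convex window is positive and hence continuous. A bounded, non-increasing, log-convex function $w$ is the potential density of a possibly killed subordinator \citep{hawkes,schilling}. This means that
\[
\Bigl(\int_0^\infty e^{-zs}w(s)\,ds\Bigr)^{-1}=d_0+d_1z+\int(1-e^{-zs})\,\Pi(ds),\qquad z>0,
\]
for a measure $\Pi$ on $(0,\infty)$ with $\int(s\wedge1)\,\Pi(ds)<\infty$. The limits $z\to0$ and $z\to\infty$ give $d_0=1/w_0$ and $d_1=1$.

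Extend $w$ by zero to the negative axis. Comparison of Laplace transforms yields the identity of finite signed measures
\[
dw+\Bigl(\frac{w(x)}{w_0}+\int\bigl(w(x)-w(x-s)\bigr)\Pi(ds)\Bigr)dx=\delta_0 .
\]
Convolve it with $v$, divide by $V:=V_\lft=w*v$, and use $1-x\le-\log x$, as in the variational calculus of \citet{donsker}. For almost all $t$,
\[
\frac{v(t)}{V(t)}\le\frac1{w_0}+(\log V)'(t)+\int\bigl(\log V(t)-\log V(t-s)\bigr)\Pi(ds).
\]
The function $\log V$ is bounded and Lipschitz. If $\omega$ denotes its oscillation, then
\[
\int_0^T\frac vV\,dt\le\frac T{w_0}+\omega\Bigl(1+\int(s\wedge T)\,\Pi(ds)\Bigr)=\frac T{w_0}+o(T).
\]
By reflection, the same holds for $V_\rgt$. Now (\ref{eq_cs}) gives $\kappa\le1$.

\step{Part (b) and windows with a jump}
Exponential windows are robust by (a). Let $k$ be log-concave or have a jump. In both cases it decays at least exponentially. Let $q^*(\beta,\gamma)$ be the value of (\ref{def_q}) at $t=0$ for $\lambda(s)=e^{\beta s}$ and $v(s)=e^{\gamma s}$, where we require $k(s)e^{|\beta|s}$ and $w(s)e^{|\gamma|s}$ to be integrable.

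These functions are unbounded, so we use instead the periodic profile $(e^{\beta z},e^{\gamma z})$ with $z(t):=\operatorname{dist}(t,2n\mathbb Z)$. Its $q(t)$ depends only on the function $s\mapsto z(t+s)-z(t)$. This function is bounded in modulus by $|s|$, and it equals $s$ or $-s$ for $|s|\le\operatorname{dist}(t,n\mathbb Z)$. By dominated convergence, reflection symmetry and Fatou's lemma, letting $n\to\infty$ gives
\begin{equation}\label{eq_zigzag}
\sup_n\kappa(e^{\beta z},e^{\gamma z})\ge q^*(\beta,\gamma)/q_0 .
\end{equation}

If $k$ jumps at $x_0$, then for $\gamma>0$,
\[
q^*(0,\gamma)\ge k(x_0)^2e^{\gamma x_0}\Big/\int_{-x_0}^{x_0}e^{\gamma s}ds\ge k(x_0)^2\gamma .
\]
Hence $\sup_v\kappa(1,v)=\infty$.

Now let $k$ be continuous, log-concave and not exponential. The ratio $\Lambda_\lft/\Lambda_\rgt$ is continuous and strictly decreasing in $\beta$, and it equals one at $\beta=0$. For small $\gamma$ we can thus choose $\beta$ such that equality holds in (\ref{eq_cs}). If $w_1$ and $w_2$ are the first two moments of the density $w/w_0$, then
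\[
q^*(\beta,\gamma)=\frac1{\int w(s)e^{\gamma s}ds}+\frac1{\int w(s)e^{-\gamma s}ds}
=\frac{2+(2w_1^2-w_2)\gamma^2+o(\gamma^2)}{w_0}.
\]
The survival function $\bar F$ of this density is log-concave, so $\bar F(x+y)\le\bar F(x)\bar F(y)$. Integration over $x,y\ge0$ gives $w_2/2\le w_1^2$. Equality would force $\bar F$ to be exponential. Therefore $q^*>q_0$ for small $\gamma\ne0$, and $k$ is not robust by (\ref{eq_zigzag}).

\step{Part (c)}
Let $\bar w(x):=w(|x|)$. A positive definite function that is continuous at zero is continuous everywhere. Windows with a jump are therefore covered by the previous step. For continuous $k$ and $\lambda=1$ we have $q=4v/F$, where $F:=\bar w*v$.

If $\bar w$ is not positive definite, then $c:=(2w_0)^{-1}\int\bar w(x)\cos(\omega x)\,dx<0$ for some $\omega\ne0$. For $v(t)=1+\delta\cos\omega t$, the average of $q/q_0$ is $1+\frac12c(c-1)\delta^2+O(\delta^3)$. This exceeds one for small $\delta>0$.

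Let $\bar w$ be positive definite. The following argument is modelled on the maximum diversity theorem of \citet{leinster}. Put $\mathcal E(f,g):=\iint\bar w(s-t)f(s)g(t)\,ds\,dt$ and $f:=(v/F)\mathbf 1_{[0,T]}$. From $2/(F(s)F(t))\le F(s)^{-2}+F(t)^{-2}$ we get $\mathcal E(f,f)\le\int f$. With $g:=\mathbf 1_{[-x,T+x]}$, the Cauchy--Schwarz inequality for $\mathcal E$ gives
\[
\Bigl(2\int_0^xw\cdot\int f\Bigr)^2\le\mathcal E(f,g)^2\le2w_0(T+2x)\int f .
\]
Let $T\to\infty$ and then $x\to\infty$. We obtain $\limsup T^{-1}\int f\le1/(2w_0)$, that is, $\kappa\le1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm_renewal}}\label{app_renewal}

Let $\vartheta(t):=\sigma_j^2$ on $(c_{j-1},c_j]$. We claim that, as processes in $t\in[0,T]$,
\begin{equation}\label{eq_fclt}
\begin{gathered}
\frac1n\sum_{s_i\le t}1\xrightarrow{\PP}\int_0^t\lambda\,ds,\qquad
\frac1n\sum_{s_i\le t}(Y_i-\vartheta(s_i))^2\xrightarrow{\PP}\int_0^tv\,ds,\\
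\frac1{\sqrt n}\sum_{s_i\le t}(Y_i-\vartheta(s_i))\xrightarrow{d}\int_0^t\sqrt v\,dW .
\end{gathered}
\end{equation}

\step{Step 1: known means}
For $s_i$ in section $j$, let $\xi_i^*$ be the life time of $\Phi_j$ that ends at $S_i$, and put $Y_i^*:=(\xi_i^*-\mu_j)^2$. For these marks, (\ref{eq_fclt}) follows from the law of large numbers and the Donsker--Anscombe theorem \citep{gut}, applied to each of the independent processes $\Phi_j$.

\step{Step 2: running means}
It remains to show that
\begin{equation}\label{eq_replace}
\max_l\Bigl|\sum_{i\le l}(Y_i-Y_i^*)\Bigr|=o_\PP(\sqrt n),\qquad\sum_i(Y_i-Y_i^*)^2=o_\PP(n).
\end{equation}
With probability tending to one, each section contains more than $2m+2$ events, and only the first $Cn$ life times of each $\Phi_j$ are involved, for a suitable constant $C$.

Let $x_1,x_2,\dots$ be the centred life times of $\Phi_j$, and let $\bar x_l$ be the mean of $x_{l-m},\dots,x_{l-1}$. Except for the first $m+1$ events of section $j$, the differences $Y_i-Y_i^*$ in that section are consecutive terms of the sequence
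\[
D_l=-\frac{x_l^2-\sigma_j^2}{m+1}-\frac{2m}{m+1}x_l\bar x_l+\frac m{m+1}\Bigl(\bar x_l^2-\frac{\sigma_j^2}m\Bigr),\qquad l>m .
\]
The first two summands are martingale differences with variance $O(1/m)$. Along each residue class modulo $m$, the third is i.i.d.\ and centred, with variance $O(m^{-2})$. By Doob's and Minkowski's inequalities, the maximal partial sum of $D_l$ over $l\le Cn$ has $\mathscr L^2$-norm $O(\sqrt{n/m})$. Also $\E D_l^2=O(1/m)$.

Consider the excluded events. A life time that straddles a change point is at most the sum of one life time from each of the two adjacent processes. By Jensen's inequality, the sum of $Y_i+Y_i^*$ over the excluded events is thus at most a constant times $m+B_n$. Here $B_n$ is the largest sum of $m+2$ consecutive squared life times among the first $Cn$ of any $\Phi_j$. The squared life times have finite variance, so tightness in Donsker's theorem gives $B_n=O(m)+o_\PP(\sqrt n)=o_\PP(\sqrt n)$. This proves (\ref{eq_replace}), and hence (\ref{eq_fclt}).

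\step{Step 3: conclusion}
By partial integration, exponentially weighted sums are continuous functions of the processes in (\ref{eq_fclt}), with respect to the supremum norm. Under the null hypothesis it follows, uniformly on compact subsets of $(0,T)$, that $\hat\Lambda/n\to\Lambda$, $\hat V/n\to V$ and $\hat\tau_i\to\tau_i$ in probability, and that $G\to L^{\lambda,v}$ in distribution.

The clock $\hat\tau_1$ is monotone, and $\tau_1(0+)=-\infty$, $\tau_1(T-)=\infty$. Thus $\hat J_h$ lies in a fixed compact subset of $(0,T)$ with probability tending to one. Let $I'$ be a compact interval that contains $I$ in its interior. With probability tending to one, $\hat J_h$ is then contained in the set $J_h$ formed with $I'$. Apply Theorem \ref{thm_formula} to $I'$ and let $I'$ decrease to $I$. This proves (a).

For (b), suppose that $\sigma_j^2\ne\sigma_{j+1}^2$, and take $t=c_j$. By (\ref{eq_fclt}), $\hat\vartheta_\rgt-\hat\vartheta_\lft$ converges in probability to a constant, which tends to $\sigma_{j+1}^2-\sigma_j^2$ as $h\to0$. On both sides, $\hat\Lambda/n$ and $\hat V/n$ converge to constants of exact order $h$. The limits of both clocks are therefore $c_j+O(h)$. For small $h$, the point $c_j$ is thus scanned with probability tending to one, and $|G_{h,c_j}|$ is of order $\sqrt n$.

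For the marks $Y_i=\xi_i$, take $Y_i^*=\xi_i^*$, $\vartheta=\mu_j$ and $v=\sigma_j^2/\mu_j$. Only the $r$ straddling life times contribute to (\ref{eq_replace}), and the rest of the proof is unchanged. \hfill$\Box$

\subsection{Technical Lemmas}\label{app_lemmas}

\begin{lemma}\label{lem_path}
There are a constant $u_0$ and a function $\eta_0$, with $\eta_0(u)\to0$ as $u\to\infty$, such that the following holds. Let $\zeta$ be uniform on $\{-1,1\}^N$. Let $f_0,\dots,f_n\in\R^N$ be unit vectors with
\[
f_j-f_{j-1}=\gamma_je_{i(j)}+g_j,\qquad|\langle f_{j-1},e_{i(j)}\rangle|\le|\gamma_j|,
\]
where $i(1),\dots,i(n)$ are distinct. Put $\mathcal L:=\sum\gamma_j^2$ and $\mathcal D:=\sum\|g_j\|$. Then, for $u\ge u_0$,
\[
\PP\Bigl(\max_j\langle f_j,\zeta\rangle\ge u\Bigr)\le u\varphi(u)\Bigl\{\frac{\mathcal L}2+\eta_0(u)(1+\mathcal L+\mathcal D)\Bigr\}.
\]
\end{lemma}

Step 3 below combines tilting with the Berry--Esseen theorem, as \citet{pinelis} does for a single sum. The reduction to a local likelihood ratio is in the spirit of \citet{siegmund}. The maximal inequality in step 4 is due to \citet{harremoes}.

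\medskip\noindent\textit{Proof.}

\step{Step 1: reduction to short paths}
Fix $K\ge1$. The symbols $O$ and $o$ refer to $u\to\infty$. They may depend on $K$ and are uniform in everything else. We show that every path with $\mathcal L+\mathcal D\le K/u^2$ satisfies
\begin{equation}\label{eq_short}
\PP\Bigl(\max_j\langle f_j,\zeta\rangle\ge u\Bigr)\le\frac{\varphi(u)}u\Bigl(\frac{u^2\mathcal L}2+1+\log(2+K)+o(1)\Bigr).
\end{equation}
Cut a general path greedily into disjoint blocks of consecutive vectors with this property. Every block but the last, together with the step that follows it, contributes more than $K/u^2$ to $\mathcal L+\mathcal D$. So there are at most $1+u^2(\mathcal L+\mathcal D)/K$ blocks. For $u$ large in terms of $K$, summing (\ref{eq_short}) gives the bound
\[
u\varphi(u)\Bigl\{\frac{\mathcal L}2+\bigl(2+\log(2+K)\bigr)\Bigl(\frac1{u^2}+\frac{\mathcal L+\mathcal D}K\Bigr)\Bigr\}.
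\]
The lemma follows by letting $K$ grow slowly with $u$.

\step{Step 2: splitting the coordinates}
Assume $\mathcal L+\mathcal D\le K/u^2$, and relabel so that $i(j)=j$. For a vector $x$, let $x'$ denote its first $n$ coordinates and $x''$ the others. Put
\[
a:=f_0'',\qquad m_j:=\|f_j'\|^2,\qquad d_j:=f_0'+\sum_{l\le j}\gamma_le_l' .
\]
For $j\le n$, the $j$-th coordinate of $f_0$ has modulus at most $|\gamma_j|+\sum_l|g_{l,j}|$. Hence $\|f_0'\|\le\sqrt{\mathcal L}+\mathcal D$. Also $\|f_j'-d_j\|\le\mathcal D$. Therefore
\begin{equation}\label{eq_mass}
\|d_j\|=O(1/u),\qquad m_j=\|d_j\|^2+O(u^{-3}).
\end{equation}
Define
\[
R:=\langle a,\zeta''\rangle,\qquad\Delta':=\sum_l|\langle g_l',\zeta'\rangle|,\qquad\Delta'':=\sum_l|\langle g_l'',\zeta''-ua\rangle| .
\]
Since $\langle f_j''-a,a\rangle\le\frac12(\|f_j''\|^2-\|a\|^2)=\frac12(m_0-m_j)$, we have
\begin{equation}\label{eq_split}
\max_j\langle f_j,\zeta\rangle\le R+\Delta''+\Xi,\qquad
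\Xi:=\Delta'+\max_j\Bigl\{\langle d_j,\zeta'\rangle+\frac u2(m_0-m_j)\Bigr\}.
\end{equation}
The variable $\Xi$ is independent of $R+\Delta''$.

\step{Step 3: the coordinates $\zeta''$}
We claim that, uniformly in $y\in\R$,
\begin{equation}\label{eq_outer}
\PP(R+\Delta''\ge u-y)\le(1+o(1))\frac{\varphi(u)}u\,e^{uy-u^2m_0/2}.
\end{equation}
Let $x:=ua$ and $\Psi:=\sum_i(x_i^2/2-\log\cosh x_i)$. Then $\sum_i\min(x_i^2,x_i^4)\le C\Psi$ for a universal constant $C$. Let $\widetilde\PP$ have the density $e^{uR}/\prod\cosh x_i$. Under $\widetilde\PP$, the coordinates of $\zeta''$ are independent with means $\tanh x_i$. Since $\|x\|^2=u^2(1-m_0)$, the probability in (\ref{eq_outer}) equals $e^{-u^2/2+uy-u^2m_0/2}\,\Theta$, where
\[
\Theta:=e^{-\Psi}\,\widetilde\E\bigl[e^{-u(R-u+y)}\mathbf 1_{\{R-u+y\ge-\Delta''\}}\bigr].
\]
We have to show that $\Theta\le(1+o(1))/(u\sqrt{2\pi})$.

Consider first the event $\Delta''>u^{-3/2}$. We have $\sum(x_i-\tanh x_i)^2\le C\Psi$. For $\|g\|\le1$, Hoeffding's lemma therefore gives
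\[
\widetilde\E\,e^{|\langle g,\zeta''-x\rangle|}\le2e^{1/2+\sqrt{C\Psi}}=O(e^\Psi).
\]
As $\sum_lu^2\|g_l\|/K\le1$, convexity yields $\widetilde\E\,e^{u^2\Delta''/K}=O(e^\Psi)$. The integrand in $\Theta$ is at most $e^{u\Delta''}$. So this event contributes $O(\exp\{-(u^2/K-u)u^{-3/2}\})=o(1/u)$ to $\Theta$.

The event $\Delta''\le u^{-3/2}$ contributes at most
\[
\exp(u^{-1/2}-\Psi)\,\sup_z\widetilde\E\bigl[e^{-(uR-z)}\mathbf 1_{\{uR\ge z\}}\bigr].
\]
If $\Psi\ge2\log u$, this is $O(u^{-2})$. Otherwise, let $S$ be the part of $uR=\sum x_i\zeta_i$ with $|x_i|\le u^{-1/2}$. The omitted coordinates satisfy $\sum x_i^2\le Cu\Psi=O(u\log u)$. Hence $S$ has variance $u^2(1+o(1))$ under $\widetilde\PP$. By the Berry--Esseen theorem, its Kolmogorov distance from the normal law with the same mean and variance is $O(u^{-3/2})$. The function $s\mapsto e^{-(s-z)}\mathbf 1_{\{s\ge z\}}$ has integral one and total variation two. Conditioning on the omitted coordinates, we see that the supremum is at most $(1+o(1))/(u\sqrt{2\pi})+O(u^{-3/2})$. This proves (\ref{eq_outer}).

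\step{Step 4: the coordinates $\zeta'$}
Let
\[
Z_j:=\prod_{i\le n}\frac{\exp(ud_{j,i}\zeta_i)}{\cosh(ud_{j,i})},\qquad Z^*:=\max_jZ_j .
\]
Combine (\ref{eq_mass}), (\ref{eq_split}) and (\ref{eq_outer}) with $\cosh s\le e^{s^2/2}$. This gives
\begin{equation}\label{eq_Z}
\PP\Bigl(\max_j\langle f_j,\zeta\rangle\ge u\Bigr)\le(1+o(1))\frac{\varphi(u)}u\,\E\bigl[e^{u\Delta'}Z^*\bigr].
\end{equation}
Convexity gives $\E e^{u^2\Delta'/K}\le2\sqrt e$, so $e^{u\Delta'}\to1$ in $\mathscr L^2$. Further,
\[
Z^*\le e^{u\langle d_0,\zeta'\rangle}\max_j\exp\Bigl(u\sum_{l\le j}\gamma_l\zeta_l\Bigr).
\]
By (\ref{eq_mass}) and the inequalities of Cauchy--Schwarz and Doob, $Z^*$ is bounded in $\mathscr L^2$. The expectation in (\ref{eq_Z}) is thus $\E Z^*+o(1)$.

Let $\PP_j$ be the law with density $Z_j$. Under $\PP_0$, the sequence $B_j:=Z_j/Z_0$ is a positive martingale with $B_0=1$. Its maximum $B^*$ satisfies $\E_0B^*=\E Z^*$. Integrate Doob's inequality $s\,\PP_0(B^*\ge s)\le\PP_n(B^*\ge s)$ against $ds/s$ over $s\ge1$, and then apply Jensen's inequality:
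\[
\E Z^*\le1+\E_n\log B^*=1+\E_n\log B_n+\E_n\log(B^*/B_n)\le1+\E_n\log B_n+\log\E Z^* .
\]
In coordinate $l$, the tilting parameters of $\PP_n$ and $\PP_0$ differ by $u\gamma_l$. Since $(\log\cosh)''\le1$, the Kullback--Leibler divergence $\E_n\log B_n$ is at most $u^2\mathcal L/2\le K/2$. With $\log s\le s/2$ we first obtain $\E Z^*\le2+K$, and then
\[
\E Z^*\le1+u^2\mathcal L/2+\log(2+K).
\]
Together with (\ref{eq_Z}), this proves (\ref{eq_short}). \hfill$\Box$

\begin{lemma}\label{lem_tail}
For every window and every continuous profile on $\R$, as $u\to\infty$,
\[
\PP\Bigl(\max_{0\le t\le T}|L^{\lambda,v}_{1,t}|>u\Bigr)\sim u\varphi(u)\int_0^Tq(t)\,dt .
\]
Here, with $a=1/\Lambda_\rgt$ and $b=1/\Lambda_\lft$,
\begin{equation}\label{def_q}
q(t)=\frac{(a+b)^2v(t)+k(x_0)^2\{a^2v(t+x_0)+b^2v(t-x_0)\}}{a^2V_\rgt+b^2V_\lft},
\end{equation}
and the term with $x_0$ is absent if $k$ is continuous. For the exponential window and fixed $I$ and $H$, we have $\PP(M^{1,1}>u)\sim4\ell u\varphi(u)$.
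\end{lemma}

\noindent\textit{Proof.}
We use Pickands' theorem for locally stationary processes \citep{huesler,piterbarg}. It concerns a continuous centred Gaussian process $X$ on $[0,T]$ with unit variance and with correlations below one off the diagonal. If $\E(X_{t+\delta}-X_t)^2=q(t)|\delta|+o(|\delta|)$ uniformly, with $q$ continuous and positive, then $\PP(\max X>u)\sim\frac12u\varphi(u)\int_0^Tq$.

Let $X_t=L^{\lambda,v}_{1,t}$. The functions $\Lambda$ and $V$ are convolutions of bounded functions with functions of bounded variation, so they are Lipschitz in $t$. Their variation changes the increment of $X$ only by $O(|\delta|)$ in $\mathscr L^2$. For fixed $a$ and $b$, the filter
\[
x\mapsto ak(x)\mathbf 1_{\{x>0\}}-bk(-x)\mathbf 1_{\{x\le0\}}
\]
is a step function plus a uniformly continuous function $\psi$ of bounded variation. For the latter,
\[
\|\psi(\cdot+\delta)-\psi\|_2^2\le\|\psi(\cdot+\delta)-\psi\|_\infty\,\|\psi(\cdot+\delta)-\psi\|_1=o(|\delta|).
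\]
The jumps at $0$ and $\pm x_0$ produce (\ref{def_q}).

For $t<t'$, the filters centred at $t$ and $t'$ change sign at different points and are not proportional. Hence $|\operatorname{Corr}(X_t,X_{t'})|<1$, and the theorem applies to $X$ and to $-X$.

Next, consider two continuous, jointly Gaussian, centred processes of unit variance on compact sets, with cross-correlations at most $\bar r<1$. Borell's inequality for their sum shows that both maxima exceed $u$ with probability at most $\exp\{-(2u-C)^2/(4+4\bar r)\}=o(\varphi(u))$. The tail probabilities of $X$ and $-X$ therefore add up. The same applies to exponential filters of different sizes, which are never proportional. For these, the stationary value of $q$ in the original time scale is $4/h$. \hfill$\Box$

\end{document}
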